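# Exact Feature Unlearning: Forgetting Every Feature with Logarithmically Many Retrainings

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing one feature changes every training sample, and it can change the best model completely. The stability arguments behind instance unlearning therefore do not apply. We prove that exact feature unlearning is nevertheless cheap over the lifetime of a model. The method charges a small random surcharge for using each feature. For smooth networks of any depth, given an optimizer for the penalized training problem, all $m$ features can be deleted one by one, in any fixed order, with $O(\epsilon^{-2}\log m)$ expected retrainings in total. After each request, the model and the stored state have exactly the distribution obtained by training from scratch. The risk stays within $\epsilon$ of the best norm-bounded network on the remaining features. A matching lower bound shows that no method replaces its model less often. For smooth convex losses, including the lasso and logistic regression, we need no optimizer assumption and allow requests that depend on the published models. On an $n\times m$ table, training and all $m$ exact deletions together take expected time $nm\cdot\mathrm{poly}(\epsilon^{-1}\log m)$. Under the Orthogonal Vectors conjecture, this amortized bound cannot be achieved for each request separately.

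## 1 Introduction

A deployed model often outlives the right to use some of its inputs. An attribute becomes legally protected, a data provider leaves, or a measurement is found to be corrupt. The accepted remedy is to train again without the affected column. Feature unlearning [1, 2] seeks the same outcome at a lower cost.

For the removal of samples, efficient methods exploit the fact that one sample in $n$ has little influence [5, 6, 7]. Features have no such property. One column may carry all of the signal, and after its removal a column that the model never used may become essential. An accurate learner cannot be stable under every feature deletion.

Yang, Li and Wang [1] propose to shuffle the unwanted column and fine-tune. Their aim is a method that matches retraining, keeps its accuracy as more features are removed, and costs less than retraining. Their analysis compares risks and predictions for large $n$, assuming that training nearly minimizes the empirical risk. The resulting weights are still computed from the deleted values, and the speed-up is supported by experiments only. This leaves open whether the three aims can provably be met together.

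We show that they can, with exact equality to retraining. In place of stability we use monotonicity: the optimal value of a training objective can only rise as features disappear. If each feature carries a suitable random surcharge, then the probability that a feature is used at all is controlled by the expected rise caused by deleting it. These rises telescope along any deletion order, so almost every request concerns a feature on which the model does not depend.

Our results are as follows.

1. **Arbitrary learners and networks.** For smooth networks, $O(\epsilon^{-2}\log m)$ expected retrainings serve all $m$ deletions exactly. For Lipschitz networks, including ReLU networks with bounded later layers, $O(\epsilon^{-3}\log m)$ suffice (Theorem 4.2 and Corollary 4.3). An inexact optimizer gives a total variation guarantee that does not degrade with the number of requests (Theorem 4.4).
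2. **Near-linear total time under adaptive requests.** For smooth convex losses, an explicit algorithm serves all requests in time near-linear in the size of the table (Theorem 4.5). The requester may inspect each model and delete its most important feature. Exactness covers the entire stored state.
3. **Lower bounds.** The rate $\epsilon^{-2}\log m$ is optimal for the number of model replacements, even without a forgetting requirement (Theorem 5.1). Under the Orthogonal Vectors conjecture, a single request can need time $m^{1-o(1)}$ (Theorem 5.2).

## 2 Related Work

Instance unlearning has exact methods based on sharding [5] and total variation stability [7], and certified methods based on objective perturbation [6]. Gupta et al. [8] showed that guarantees for fixed request sequences can fail under adaptive ones. Cohen et al. [9] introduced adaptive history independence, which also constrains the stored state. Our definition is in the same spirit.

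For features, Warnecke et al. [2] certify closed-form updates of strongly convex models, and Wang and Wang [3] do so in vertical federated learning. Both certificates weaken with the number and magnitude of the changed features. SecureCut [4] treats boosted trees. Least squares has exact rank-one downdates. Beyond such algebraic cases, we know of no earlier method that deletes all features exactly, stays near-optimal throughout, and has near-linear total cost.

The closest techniques come from dynamic algorithms. Jambulapati et al. [10] and Chen, Sidford and Tu [11] use a regularized optimum as a monotone potential. The latter obtain $\widetilde O(\epsilon^{-2})$ rebuilds for linear objectives under coordinate deletions. Between rebuilds, these methods keep a solution computed from deleted coordinates, so they do not unlearn.

We also borrow several ideas. Random linear penalties make decisions change rarely in online learning [12], isolate optima [13], and appear in the randomized lasso [14]. Discarding features by a dual certificate is safe screening [15]. Simulating an ideal output distribution in order to hide internal randomness from an adaptive adversary has been used in dynamic flow algorithms [16]. What is new here is the lifetime bound for exact deletion with nonconvex objectives, and an adaptive construction whose hidden state is itself exactly unlearned.

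## 3 Defining Exact Feature Unlearning

The data are a distribution of $(X_1,\dots,X_m,Y)$ with $m\ge2$ and $\mathbb E X_j^2\le1$. Usually this is the empirical distribution of a table with $n$ rows. Losses are nonnegative and risks are finite.

**Definition 3.1** (*Exact Feature Unlearning*)**.** A scheme has two randomized procedures. $\mathrm{Train}(S)$ reads only the labels and the features in $S\subseteq[m]$, and returns a state and a model. $\mathrm{Delete}$ maps a state and a feature index to a new state and model. The state is everything kept between requests.

Start from $(\sigma_0,f_0)=\mathrm{Train}([m])$. Let $(\sigma_t,f_t)$ be the result of requests $j_1,\dots,j_t$, and put $S_t=[m]\setminus\{j_1,\dots,j_t\}$. The scheme is

- *exact* if, for every fixed sequence and every $t$, the pair $(\sigma_t,f_t)$ has the law of $\mathrm{Train}(S_t)$;
- *$\delta$-certified* if these laws are within total variation distance $\delta$;
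- *adaptively exact* if, when each $j_t$ is chosen using the data and $f_0,\dots,f_{t-1}$, the conditional law of $(\sigma_t,f_t)$ given $(f_0,j_1,\dots,f_{t-1},j_t)$ is that of $\mathrm{Train}(S_t)$.

A constant model is exact, so we also need an accuracy benchmark.

**Definition 3.2** (*Benchmark*)**.** A network is $f_\theta(x)=g_\psi(\sum_jx_jW_j)$ with $\theta=(W,\psi)$. The first-layer weight vectors $W_j$ are unconstrained, and the remaining parameters $\psi$ range over an arbitrary set. Write $\mathcal R(\theta)$ for the risk, and assume that some network with $W=0$ has risk at most $1$. For $B\ge1$, set
$$\mathrm{OPT}_B(S)=\inf\Big\{\mathcal R(\theta):\ W_j=0\text{ for }j\notin S,\ \ \sum_j\|W_j\|\le B\Big\}.$$
The class is *$L$-smooth* if each map $z\mapsto\ell(g_\psi(z),y)$ has an $L$-Lipschitz gradient. It is *$L$-Lipschitz* if each such map is $L$-Lipschitz. We take $L\ge1$ and $\epsilon\in(0,1]$.

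No assumption is made on the dependence between features. The benchmark can jump by a constant after one deletion.

## 4 Surcharge-based Feature Unlearning Approach

**Approach Overview:** Training first selects features under random surcharges, and then fits a model on the selected columns alone. A request triggers retraining only if it names a selected feature.

**Random Surcharges** Fix a scale $s\in(0,1]$ and an integer $q\ge1$. A surcharge is $\xi=sU^{1/q}$, with $U$ uniform on $(0,1)$. Its distribution function is $G(t)=\min\{1,(t_+/s)^q\}$. Direct integration gives, for $0\le\tau\le s$,
$$\mathbb E(\tau-\xi)_+=\frac{\tau\,G(\tau)}{q+1},\qquad \mathbb E(\tau-\xi)_+^2=\frac{2\tau^2G(\tau)}{(q+1)(q+2)}.\tag{1}$$
For every real $t$ we also have
$$G\Big(t+\frac{s}{4q}\Big)\le2^{-q}+e\,G(t)\,\mathbf 1\{t>s/4\}.\tag{2}$$
Indeed, the argument on the left is at most $s/2$ when $t\le s/4$, and at most $(1+1/q)t$ otherwise.

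**Selection, Training and Deletion** Let $\mathcal A$ be any learning algorithm. Let $R(T)$ be the expected risk of its output when it is given only the labels and the columns in $T$. Assume $R(\emptyset)\le1$, and take $q=\lceil\log_2m\rceil$. $\mathrm{Train}(S)$ has three steps.

i. Draw and store independent surcharges $\xi_j$ for $j\in S$.

ii. Select the set $T\subseteq S$ minimizing $R(T)+\sum_{j\in T}\xi_j$. Keep only $T$ from this computation.

iii. Run $\mathcal A$ on the columns in $T$ with fresh coins, and publish the model.

$\mathrm{Delete}(j)$ erases column $j$ and $\xi_j$. If $j\in T$, it also repeats steps ii and iii with the surviving surcharges. We call this a *retraining*.

### 4.1 Theoretical Analysis

**The Lifetime Bound** We state the main estimate abstractly, since it will be used for three objectives. Let $I$ be an index set with $|I|\le2^q$ and independent surcharges $\xi_i$. Each model $\theta$ has a cost $J(\theta)\ge0$ and usages $u_i(\theta)\ge0$. Its support is $\{i:u_i(\theta)>0\}$. For $A\subseteq I$, put
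$$V(A)=\min\Big\{J(\theta)+\sum_i\xi_iu_i(\theta):\ \theta\text{ is supported in }A\Big\}.$$
Assume that these minima are attained for all positive surcharges, and that $V(\emptyset)\le1$. We consider two cases.

- **(C)** Every $u_i$ takes values in $\{0,1\}$.
- **(N)** The model contains unconstrained vectors $W_i$, and $u_i=\|W_i\|$. For every unit vector $w$, with the other parameters fixed, $t\mapsto J|_{W_i=tw}$ has an $L$-Lipschitz derivative on $(0,\infty)$.

**Lemma 4.1.** *(a) Almost surely, for every $A$, all minimizers have the same support $T(A)$. Moreover, $T(A')=T(A)$ whenever $T(A)\subseteq A'\subseteq A$.*

*(b) Fix an ordering $i_1,i_2,\dots$ of $I$, and let $A_t=I\setminus\{i_1,\dots,i_t\}$. Then*
$$\sum_t\Pr\big[i_t\in T(A_{t-1})\big]\le\begin{cases}1+2(q+1)/s&\text{in case (C)},\\ 1+4L(q+1)(q+2)/s^2&\text{in case (N)}.\end{cases}$$

*Proof.* Fix $i\in A$ and condition on all other surcharges. Let $\varphi(a)$ be the value of $V(A)$ when $\xi_i=a$. This function is nondecreasing and is at most $V(A\setminus i)$. Define
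$$\tau=\sup\{a\in(0,s]:\varphi(a)<V(A\setminus i)\},$$
with $\tau=0$ if the set is empty.

If $\xi_i<\tau$, then $V(A)<V(A\setminus i)$, so every minimizer uses $i$. If $\xi_i>\tau$, no minimizer uses $i$. Otherwise, lowering the surcharge to some $a\in(\tau,\xi_i)$ would give $\varphi(a)<\varphi(\xi_i)\le V(A\setminus i)$, contrary to the definition of $\tau$. Since $\Pr[\xi_i=\tau]=0$, the support is almost surely unique. A minimizer for $A$ that is supported in $A'\subseteq A$ is also a minimizer for $A'$. This proves (a), and shows that $i\in T(A)$ has conditional probability $G(\tau)$.

Let $\Delta=V(A\setminus i)-V(A)\ge0$. Suppose $\xi_i<a<\tau$, and take a minimizer $\theta$ at surcharge $a$. It uses $i$.

In case (C), evaluating $\theta$ at surcharge $\xi_i$ gives $\varphi(\xi_i)\le\varphi(a)-(a-\xi_i)$. Letting $a\uparrow\tau$ yields $\Delta\ge(\tau-\xi_i)_+$.

In case (N), minimality implies that the derivative of $J$ at $\theta$ in the direction $W_i/\|W_i\|$ equals $-a$. Lengthening $W_i$ by $z\ge0$ therefore gives
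$$\varphi(\xi_i)\le\varphi(a)-(a-\xi_i)(\|W_i\|+z)+Lz^2/2.$$
Taking $z=(a-\xi_i)/L$ and letting $a\uparrow\tau$ yields $\Delta\ge(\tau-\xi_i)_+^2/(2L)$.

If $\tau\le s/2$, then $G(\tau)\le2^{-q}$. If $\tau>s/2$, we apply (1). After removing the conditioning,
$$\Pr[i\in T(A)]\le2^{-q}+c\,\mathbb E\big[V(A\setminus i)-V(A)\big],\tag{3}$$
where $c=2(q+1)/s$ in case (C) and $c=4L(q+1)(q+2)/s^2$ in case (N).

Now sum (3) along the ordering. The first terms total at most $1$. The differences telescope to $V(\emptyset)-V(I)\le1$. □

**Exact Unlearning for Arbitrary Learners**

**Theorem 4.2.** *For every learner $\mathcal A$, the scheme above is exact. Along every fixed deletion order, it performs at most $1+2(q+1)/s$ retrainings in expectation. At every time $t$, its expected risk is at most*
$$\min_{T\subseteq S_t}\big\{R(T)+s|T|\big\}.$$

*Proof.* Apply case (C), with subsets as models and $J=R$. By Lemma 4.1(a), the stored set at time $t$ is $T(S_t)$. This set is a function of the surviving data and surcharges. The surviving surcharges are independent with law $G$, because the order is fixed.

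Conditional on all surcharges, the current model is an output of $\mathcal A$ on $T(S_t)$ with independent coins. Hence the state and model have the law of $\mathrm{Train}(S_t)$. Lemma 4.1(b) bounds the retrainings, and $\xi_j\le s$ gives the risk bound. □

**Corollary 4.3.** *Assume that the minimization problems below attain their minima and are solved exactly. There are exact schemes with risk at most $\mathrm{OPT}_B(S_t)+\epsilon$ at every time, whose expected total number of retrainings along any fixed order is*

*(a) $O(LB^2\epsilon^{-2}\log m)$ for an $L$-smooth class;*

*(b) $O(L^2B^2\epsilon^{-3}\log m)$ for an $L$-Lipschitz class;*

*(c) $O(LB^2\epsilon^{-2}\log^2m)$ for an $L$-smooth class, when subset selection is replaced by group-lasso training, that is, by minimizing $\mathcal R(\theta)+\sum_j\xi_j\|W_j\|$.*

*Proof.* For (a) and (b), let $\mathcal A$ minimize the risk over networks on the given columns. We use Maurey's sampling argument [17].

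Take a network supported in $S_t$ with $0<b=\sum_j\|W_j\|\le B$; the case $b=0$ is immediate. Draw $k$ independent indices with probabilities $\|W_j\|/b$. Replace $z=\sum_jx_jW_j$ by the average $\tilde z$ of the $k$ sampled vectors $b\,x_jW_j/\|W_j\|$. The new network uses at most $k$ features.

For each $x$, the vector $\tilde z$ has mean $z$. Averaging also over the data gives $\mathbb E\|\tilde z-z\|^2\le B^2/k$. So the expected risk rises by at most $LB^2/(2k)$ in the smooth case, and by at most $LB/\sqrt k$ in the Lipschitz case. Choose $k=\lceil LB^2/\epsilon\rceil$ or $k=\lceil4L^2B^2/\epsilon^2\rceil$, respectively, and apply Theorem 4.2 with $s=\epsilon/(2k)$.

For (c), take $s=\epsilon/B$. Step ii returns the support of a minimizer. Step iii solves the same problem again, reading only the labels and the selected columns and surcharges. Since $\mathbb EX_j^2\le1$, case (N) applies with $J=\mathcal R$. Exactness follows as in Theorem 4.2. Every benchmark network pays a total surcharge of at most $sB=\epsilon$, which gives the risk bound. □

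**Inexact Optimization** The analysis in [1] allows an optimization error $\alpha$. Our guarantee tolerates such an error, and the error does not accumulate over requests.

**Theorem 4.4.** *In Theorem 4.2, let step ii be any routine that reads the surviving data and surcharges and returns a set within $\alpha\le s/(4q)$ of the optimal value. Then the scheme is $(44q\alpha/s^2)$-certified. It performs $O(q/s)$ retrainings in expectation, and the risk bound increases by at most $\alpha$.*

*Proof.* Refer to Appendix A. □

### 4.2 Adaptive Requests in Near-Linear Total Time

The schemes above need an optimizer. Also, a requester who sees the model can force a retraining every time by naming a selected feature. For convex losses we remove both restrictions.

Give $\mathbb R^n$ the inner product $\langle u,v\rangle=\frac1n\sum_ku_kv_k$. The columns $x_j$ then satisfy $\|x_j\|\le1$. Let
$$\Phi(u)=\frac1n\sum_k\ell(u_k,y_k),\qquad F(w)=\Phi\Big(\sum_jw_jx_j\Big)+\lambda\|w\|_1,\qquad\lambda\ge0.$$
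Assume that each $\ell(\cdot,y)$ is convex with a $1$-Lipschitz derivative, and that $\Phi(0)\le1$. After scaling, this covers the squared, logistic and Huber losses. Arithmetic, comparisons, roots, uniform random reals and evaluations of $\ell'$ cost one time unit each.

**Theorem 4.5.** *For every $B\ge1$ and $\epsilon\in(0,1]$, there is an adaptively exact scheme whose published weights $w_t$ are supported in $S_t$ and almost surely satisfy*
$$F(w_t)\le\min\{F(w):\operatorname{supp}w\subseteq S_t,\ \|w\|_1\le B\}+\epsilon\qquad\text{for all }t.\tag{4}$$
*Against every adaptive requester, training and all $m$ deletions take expected total time*
$$O\big(nm\cdot B^8\epsilon^{-7}\log^9(mB/\epsilon)\big).$$

For fixed $B$ and $\epsilon$, the amortized cost of a request is within logarithmic factors of the time needed to erase its column. Making one pass over the remaining table after each request would cost $\Theta(nm^2)$.

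The algorithm keeps a secret *pilot* solution and publishes an independent solution after each request. The pilot identifies the few features that the published solution could use. It affects the running time but not the law of the output. Requests therefore cannot depend on the pilot, and Lemma 4.1 applies to it.

**The Objective** We need independent runs to have nearly equal residuals. To obtain this, we split each feature into $K$ copies with separate surcharges. Set
$$s=\frac{\epsilon}{4B},\qquad\rho=\frac{s}{28q},\qquad\kappa=\frac{6q}{\rho^2},\qquad K=\Big\lceil\frac{\kappa B^2}{\epsilon}\Big\rceil,\qquad N=Km,$$
where $q$ is the least positive integer for which $2^q\ge N$. Thus $q=O(\log(mB/\epsilon))$.

For a copy $i$, write $x_i$ for its feature's column. For a set $A$ of copies and $v\in\mathbb R^A$, define
$$\Psi_A(v)=\Phi\Big(\sum_{i\in A}v_ix_i\Big)+\sum_{i\in A}h_i(v_i),\qquad h_i(z)=(\lambda+\xi_i)|z|+\frac\kappa2z^2.$$
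The *residual* of $v$ is $r(v)=-\nabla\Phi(\sum_iv_ix_i)$. The objective is strongly convex, and its minimizer is characterized by
$$v_i=\kappa^{-1}\operatorname{sign}\langle x_i,r\rangle\,\big(|\langle x_i,r\rangle|-\lambda-\xi_i\big)_+\quad(i\in A),\qquad r=r(v).\tag{5}$$
Let $r_A$ and $T(A)$ be the residual and support of the minimizer.

For arbitrary $r$, let $\mathcal M_A(r)=\sum_{i\in A}v_ix_i$, with $v_i$ given by the first formula in (5). This map is monotone: $\langle r-r',\mathcal M_A(r)-\mathcal M_A(r')\rangle\ge0$. It satisfies $r_A=-\nabla\Phi(\mathcal M_A(r_A))$.

**Lemma 4.6.** *Suppose $r=-\nabla\Phi(\mathcal M(r))$ and $r'=-\nabla\Phi(\mathcal M'(r'))$, where $\mathcal M$ is monotone. Then $\|r-r'\|\le\|\mathcal M(r')-\mathcal M'(r')\|$.*

*Proof.* Since $\Phi$ is convex and $1$-smooth, its gradient is cocoercive. Combining this with monotonicity,
$$\|r-r'\|^2\le\langle r'-r,\mathcal M(r)-\mathcal M'(r')\rangle\le\langle r'-r,\mathcal M(r')-\mathcal M'(r')\rangle.$$
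Apply the Cauchy–Schwarz inequality. □

**Lemma 4.7.** *For each fixed $A$ there is a deterministic vector $\bar r$ such that, with $c_i=|\langle x_i,\bar r\rangle|-\lambda$,*
$$\Pr\big[\|r_A-\bar r\|>\rho\big]\le\frac2{N^2},\qquad\sum_{i\in A}G(c_i+7\rho)\le\mu:=1+\frac{16e(q+1)\kappa}{s^2}.$$

*Proof.* Let $\bar r$ minimize the closed, strongly convex function
$$\Phi^*(-r)+\frac1{2\kappa}\sum_{i\in A}\mathbb E\big(|\langle x_i,r\rangle|-\lambda-\xi_i\big)_+^2,$$
where $\Phi^*$ is the convex conjugate. The second term has gradient $\mathbb E\mathcal M_A(r)$. Hence optimality gives $\bar r=-\nabla\Phi(\bar u)$, where $\bar u=\mathbb E\mathcal M_A(\bar r)$.

By convexity, $\langle\bar r,\bar u\rangle\le\Phi(0)-\Phi(\bar u)\le1$. Expanding $\bar u$ and using $|\langle x_i,\bar r\rangle|\ge(c_i)_+$, we obtain
$$\sum_i(c_i)_+\,\mathbb E(c_i-\xi_i)_+\le\kappa.\tag{6}$$

Lemma 4.6 gives $\|r_A-\bar r\|\le\|\mathcal M_A(\bar r)-\bar u\|$. The vector on the right is a sum of independent centered vectors, each of norm at most $b=s/\kappa$. By (6), their second moments total at most
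$$\kappa^{-2}\sum_i\mathbb E(c_i-\xi_i)_+^2\le1/\kappa=:\sigma^2.$$
Bernstein's inequality in Hilbert space [18, Theorem 3.4] bounds the probability that such a sum has norm above $\rho$ by $2\exp(-\rho^2/(2\sigma^2+2b\rho/3))$. This is at most $2e^{-\kappa\rho^2/3}=2e^{-2q}\le2/N^2$.

If $c_i>s/4$, then (1) with $\tau=\min\{c_i,s\}$ gives $\mathbb E(c_i-\xi_i)_+\ge sG(c_i)/(4(q+1))$. So (6) implies
$$\sum_{i:\,c_i>s/4}G(c_i)\le16(q+1)\kappa/s^2.$$
Since $7\rho=s/(4q)$, inequality (2) finishes the proof. □

The support can be found exactly without computing the minimizer exactly. Define the margin
$$\gamma_A=\min_{i\in A}\big|\,|\langle x_i,r_A\rangle|-\lambda-\xi_i\big|,\qquad\Lambda_A=\max\{0,\ln(1/\gamma_A)\},$$
with $\Lambda_\emptyset=0$.

**Lemma 4.8.** *There are two randomized routines, which read only the labels and the columns and surcharges in $A$, with the following properties.*

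*(a) $\mathrm{Fit}(A)$ returns $v$ with $\Psi_A(v)\le\min\Psi_A+\rho^2/2$ and $\|r(v)-r_A\|\le\rho$. For any surcharges, its expected time is $O(n(1+|A|)q)$.*

*(b) If $\gamma_A>0$, then $\mathrm{Support}(A)$ returns $T(A)$ in expected time $O(n(1+|A|)(q+\Lambda_A))$.*

*Moreover, for fixed $A$ and random surcharges, $\Pr[\Lambda_A>z]\le(4Nq/s)e^{-z}$ for all $z\ge0$.*

*Proof.* Refer to Appendix B. □

**The Algorithm** Let $A$ be the set of copies of the surviving features. The state consists of:

- the surviving data and the pilot surcharges $(\xi_i)_{i\in A}$;
- the pilot support $T=T(A)$, and the residual $\hat r$ of an output of $\mathrm{Fit}(T)$;
- the cutoffs $b_i=|\langle x_i,\hat r\rangle|-\lambda+5\rho$ for $i\in A$;
- a fixed balanced binary tree on the $N$ copy positions, in which each node stores the product of $1-G(b_i)$ over the surviving copies below it.

$\mathrm{Train}$ builds this state. $\mathrm{Delete}(j)$ erases column $j$ and the entries of its copies, and updates the tree. If a copy of $j$ was in $T$, it *rebuilds* $T$, $\hat r$, the cutoffs and the tree, keeping the surviving pilot surcharges.

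Both procedures then publish a model using fresh independent surcharges $\xi'$, which are revealed only as needed. Primes refer to these surcharges.

i. Sample $C=\{i\in A:\xi'_i\le b_i\}$ and the values $\xi_i'$ for $i\in C$.

ii. Run $\mathrm{Fit}(C)$ with $\xi'$, and let $\tilde r$ be the resulting residual.

iii. If $\|\tilde r-\hat r\|\le4\rho$, put $T'=\mathrm{Support}(C)$. Otherwise, sample the remaining $\xi'_i$ conditional on $\xi'_i>b_i$, and put $T'=\mathrm{Support}(A)$. Both calls use $\xi'$.

iv. Run $\mathrm{Fit}(T')$ with $\xi'$ and fresh coins. Add the weights of the copies of each feature, publish the list of nonzero weights, and erase the work of steps i–iv.

Step i takes time $O((1+|C|)q)$. Each tree node stores the probability that its subtree contains no element of $C$. We first decide whether $C$ is empty. At each node known to contain an element, we draw from the conditional law whether the left child, the right child or both contain one, and recurse.

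*Proof of Theorem 4.5.*

**The published model.** Suppose the test in step iii passes. Then $\|r'_C-\hat r\|\le5\rho$. Every $i\in A\setminus C$ therefore satisfies
$$|\langle x_i,r'_C\rangle|-\lambda\le b_i<\xi'_i.$$
So the minimizer on $C$, extended by zeros, satisfies (5) on $A$. In both branches, $T'$ is thus the support of the minimizer on $A$ with surcharges $\xi'$.

Step iv reads only the labels and the columns and fresh surcharges in $T'$. Hence, conditional on the pilot and the entire past, the published model has a law $\nu_{S_t}$ determined by the surviving data alone.

**Exactness of the state.** Let $\omega$ consist of the pilot surcharges and an independent tape of coins for the pilot computations at each time. Given $\omega$ and the past, the next model has law $\nu_{S_t}$. The requester chooses each request from the public history. Neither rule involves $\omega$, so by induction the whole sequence of requests and models is independent of $\omega$.

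We may therefore treat the request sequence as fixed when analyzing the pilot. Case (N) applies to the copies, with
$$J(v)=\Phi\Big(\sum_iv_ix_i\Big)+\lambda\|v\|_1+\frac\kappa2\sum_iv_i^2,\qquad L=1+\kappa.$$
By Lemma 4.1(a), the stored support is always $T(A)$. The surviving surcharges are independent with law $G$. Given all pilot surcharges, $\hat r$ comes from $\mathrm{Fit}(T(A))$ with independent coins. The cutoffs and tree are functions of these objects.

The state thus has the law produced by $\mathrm{Train}(S_t)$. As in $\mathrm{Train}$, it is independent of the published model. This proves adaptive exactness.

**Accuracy.** Split any competitor $w$ in (4) evenly among the copies. Its objective value is at most
$$F(w)+sB+\frac{\kappa B^2}{2K}\le F(w)+\frac{3\epsilon}4.$$
Step iv loses at most $\rho^2/2\le\epsilon/4$. Adding the copies of any vector $v$ gives weights whose value under $F$ is at most $\Psi_A(v)$. This proves (4).

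**Cost of rebuilding.** Regard a request as the deletion of $K$ copies in a fixed order. If it causes a rebuild, then one of these deletions removes an element of the current support. Lemma 4.1(b) bounds the expected number of rebuilds by
$$H=1+4(1+\kappa)(q+1)(q+2)/s^2=O(q^5/s^4).$$
Given the surcharges, a rebuild on $A$ costs $O(nN(q+\Lambda_A))$ in expectation.

Put $z_0=\ln(4N^2q/s)=O(q)$. Lemma 4.8 gives $\mathbb E(\Lambda_A-z_0)_+\le1/N$ for each of the at most $m$ sets visited. The expected sum of $\Lambda_A$ over the rebuilds is therefore at most $z_0H+1$. The initial build and all rebuilds together cost $O(nNqH)$.

**Cost of publishing.** Condition on the public history through the current request. This fixes $A$, and $\xi$ and $\xi'$ remain independent surcharge vectors. By Lemma 4.7, except with probability $4/N^2$,
$$\|r_A-\bar r\|\le\rho\qquad\text{and}\qquad\|r'_A-\bar r\|\le\rho.\tag{7}$$
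We always have $\|\hat r-r_A\|\le\rho$, because the minimizers on $A$ and $T(A)$ coincide.

The first event in (7) gives $b_i\le c_i+7\rho$. Given such a pilot, $|C|$ is a sum of independent Bernoulli variables with mean at most $\mu$. Its second moment is then at most $\mu^2+\mu$.

If both events hold, then $\|r'_A-\hat r\|\le3\rho$. By (5), the fresh support lies in $C$. Hence $r'_C=r'_A$, and the test passes.

Let $Z=|C|+N\,\mathbf 1\{\text{the test fails}\}$. Since $Z\le2N$, we get $\mathbb EZ^2\le\mu^2+\mu+16$. Whenever the test passes, $\gamma'_C\ge\gamma'_A$. By Lemma 4.8 and the Cauchy–Schwarz inequality, publishing takes expected time
$$O\big(n\,\mathbb E[(1+Z)(q+\Lambda'_A)]\big)=O(n\mu q).$$
Erasing a feature and updating the tree costs $O(n+Kq)$.

The total expected time is $O(nmKqH+nm\mu q)$. Substituting $K=O(q^3B^4/\epsilon^3)$, $H=O(q^5B^4/\epsilon^4)$ and $\mu=O(q^4B^4/\epsilon^4)$ completes the proof. □

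*Remark* 4.9. *The columns may be fixed nonlinear functions of the raw features, such as splines, stumps or interaction terms. To forget a raw feature, delete every column that depends on it and publish only the last model. Theorem 4.5 then holds with $m$ equal to the number of columns.*

## 5 Lower Bounds

Neither result in this section assumes any forgetting guarantee. They apply to every scheme that maintains an accurate model on the surviving features, including schemes based on shuffling and fine-tuning.

### 5.1 Number of Model Replacements

Call a request *disruptive* if it deletes an input of the current model, so that the model must be replaced. In Corollary 4.3, every disruptive request causes a retraining.

**Theorem 5.1.** *Let $\epsilon\le1/8$ and $m\ge\epsilon^{-3}$. There is a Gaussian regression problem with squared loss, $\mathbb EY^2=1$ and $\mathbb EX_j^2\le1$, with the following property. Suppose that, for every fixed order and every $t$, a scheme has expected risk at most $\mathrm{OPT}_2(S_t)+\epsilon$, where the benchmark is over linear models. Then some fixed order causes at least $\epsilon^{-2}\ln(m)/1536$ disruptive requests in expectation. The scheme may use arbitrary measurable predictors.*

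*Proof.* Put $Q=\lfloor1/(8\epsilon)\rfloor$ and $M=\lfloor m/Q\rfloor$. For $l\le Q$ and $i\le M$, take independent variables $Y_l\sim\mathcal N(0,1/Q)$ and $Z_{l,i}\sim\mathcal N(0,1)$. Define
$$Y=Y_1+\dots+Y_Q,\qquad X_{l,i}=(Y_1+\dots+Y_l+Z_{l,i})/\sqrt2.$$
Any remaining features are zero. Delete the features of level $Q$ in uniformly random order, then those of level $Q-1$, and so on.

Suppose level $l$ is being deleted and $r\ge8Q$ of its features remain. Their average, multiplied by $\sqrt2$, shows that
$$\mathrm{OPT}_2\le\frac{Q-l}Q+\frac1{8Q}.$$
Consider a predictor that reads $k$ features of level $l$. Even if it is also given $Y_1,\dots,Y_{l-1}$, the conditional variance of $Y$ is $(Q-l)/Q+1/(Q+k)$. The accuracy assumption therefore implies
$$\frac{\Pr[k<Q]}{2Q}\le\frac1{8Q}+\epsilon\le\frac1{4Q}.$$
So $k\ge Q$ with probability at least $1/2$. Given the past, the next request is uniform among the $r$ survivors. It is thus disruptive with probability at least $Q/(2r)$.

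Summing over $r$ and over the levels gives at least $\frac{Q^2}2\ln\frac M{8Q}$ disruptive requests in expectation. Finally, $Q\ge1/(16\epsilon)$ and $M/(8Q)\ge4m\epsilon^2\ge m^{1/3}$. Some fixed order attains at least the average. □

Together with Corollary 4.3(a), this shows that the optimal number of replacements is $\Theta(\epsilon^{-2}\log m)$ when $L=B=2$ and $m\ge\epsilon^{-3}$. In this measure, exact forgetting costs only a constant factor.

### 5.2 Cost of a Single Request

In the Orthogonal Vectors problem, we are given two sets of $M$ vectors in $\{0,1\}^d$ and must decide whether they contain an orthogonal pair, one vector from each set. The Orthogonal Vectors conjecture states that no randomized algorithm solves this in time $M^{2-\gamma}\mathrm{poly}(d)$ for any $\gamma>0$. It follows from the randomized Strong Exponential Time Hypothesis [19]. The next result holds in any RAM model in which the conjecture is assumed.

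**Theorem 5.2.** *Assume the conjecture, and fix $c\ge1$ and $\gamma\in(0,1)$. No scheme for the lasso with $\lambda=1/8$ and $B=1$ satisfies (4), trains in expected time $(mn/\epsilon)^c$, and serves each request of every fixed sequence in expected time $m^{1-\gamma}(n/\epsilon)^c$. Serving a request includes writing the list of nonzero weights.*

*Proof.* Refer to Appendix C. □

## 6 Limitations and Conclusion

For nonconvex models, our bounds count calls to an optimizer for a penalized training problem, which can be intractable. They also require a deletion order that is independent of the scheme's randomness. The convex result has neither restriction, but it assumes that the requester sees neither the stored state nor the running times. Its dependence on $B/\epsilon$ is not optimized, and we report no experiments. All of our upper bounds are useful when $m$ is large compared with a polynomial in $B/\epsilon$. The model must be trained with surcharges from the start, and the surviving training data must be kept.

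Within these limits, feature unlearning can match retraining exactly, remain near-optimal after any number of deletions, and save a factor of nearly $m$ over repeated retraining. An individual request can be expensive, but only polylogarithmically many need to be, for fixed accuracy and norm bound.

## A Proof of Certified Unlearning Under Inexact Optimization

*Proof of Theorem 4.4.* Call a subset of $S$ *$\alpha$-optimal* if its value is at most $V(S)+\alpha$. The stored set remains $\alpha$-optimal for as long as it survives, because $V(S_t)$ is nondecreasing in $t$. This gives the risk bound.

Fix $j\in S$. The best value among sets containing $j$ can be written as $V(S\setminus j)+\xi_j-\tau_j$, where $\tau_j\in\mathbb R$ does not depend on $\xi_j$. In particular, $\Pr[j\in T(S)]=\mathbb EG(\tau_j)$. If an $\alpha$-optimal set contains $j$, then $\xi_j\le\tau_j+\alpha$. If one omits $j$, then $\xi_j\ge\tau_j-\alpha$.

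By (2), request $j_t$ causes a retraining with probability at most
$$2^{-q}+e\Pr[j_t\in T(S_{t-1})].$$
Lemma 4.1(b) bounds the sum over $t$ by $O(q/s)$.

If $S$ has two distinct $\alpha$-optimal sets, then $|\xi_j-\tau_j|\le\alpha$ for some $j$. Considering $t\le s/2$ and $t>s/2$ separately shows that the density satisfies $G'(t)\le(2q/s)(2^{-q}+G(t))$. Together with (2), this bounds the probability of two such sets by
$$\frac{4q\alpha}s\sum_{j\in S}\big(2^{1-q}+e\,\mathbb EG(\tau_j)\big)\le\frac{4q\alpha}s\big(2+e\,\mathbb E|T(S)|\big).$$
The surcharges in $T(S)$ total at most $V(\emptyset)\le1$. In expectation, at most one surcharge is below $s/2$. Hence $\mathbb E|T(S)|\le1+2/s$, and the probability is at most $44q\alpha/s^2$.

Couple the maintained scheme with $\mathrm{Train}(S_t)$ by giving them the same surviving surcharges. Outside the event just bounded, both hold the set $T(S_t)$. Conditional on the surcharges and selections, each model is an output of $\mathcal A$ on that set with independent coins. The two models can therefore be coupled to agree. □

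## B Proof of the Solver Guarantees

*Proof of Lemma 4.8.* The empty set is trivial, so assume $A\ne\emptyset$. Let $v^*$ be the minimizer, and write $h(v)=\sum_ih_i(v_i)$. Put $g_i=\langle x_i,r(v)\rangle$ and $g_i^*=\langle x_i,r_A\rangle$, so that $g^*_i\in\partial h_i(v_i^*)$. Define
$$D=\Psi_A(v)-\Psi_A(v^*),\qquad\Gamma=\sum_{i\in A}\big[h_i(v_i)+h_i^*(g_i)-g_iv_i\big],$$
where $h_i^*(g)=(|g|-\lambda-\xi_i)_+^2/(2\kappa)$. The duality gap $\Gamma$ can be computed in time $O(n|A|)$.

**A certificate.** We claim that
$$\tfrac12\|r(v)-r_A\|^2\le D\le\Gamma\le4ND.\tag{8}$$
Convexity and smoothness of $\Phi$ give
$$D\ge\tfrac12\|r(v)-r_A\|^2+\big[h(v)-h(v^*)-g^*\cdot(v-v^*)\big].\tag{9}$$
The bracket is nonnegative, which proves the first inequality in (8). Replacing $\Phi$ by its tangent at $\sum_iv_ix_i$ and minimizing gives $\Psi_A(v^*)\ge\Psi_A(v)-\Gamma$, which is the second.

For the third, $h_i^*$ is $(1/\kappa)$-smooth and has derivative $v_i^*$ at $g_i^*$. Therefore
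$$h_i^*(g_i)\le g_iv_i^*-h_i(v_i^*)+(g_i-g_i^*)^2/(2\kappa).$$
Summing and using (9), we obtain
$$\Gamma\le D+\|r(v)-r_A\|\,\|v-v^*\|_1+\frac N{2\kappa}\|r(v)-r_A\|^2.$$
Strong convexity gives $\|v-v^*\|_1\le\sqrt{2ND/\kappa}$. Since $\kappa\ge1$, it follows that $\Gamma\le(1+2\sqrt N+N)D\le4ND$.

**The iteration.** We use randomized coordinate descent [20], started at $v=0$, where $D\le1$. A step picks $i\in A$ uniformly and replaces $v_i$ by the minimizer of
$$-g_i(z-v_i)+\tfrac12(z-v_i)^2+h_i(z).$$
It costs $O(n)$. By smoothness and then convexity, the expected change in the objective is at most
$$\frac1{|A|}\min_{z\in\mathbb R^A}\Big\{\Psi_A(z)-\Psi_A(v)+\tfrac12\|z-v\|_2^2\Big\}\le-\frac D{2|A|}.$$
The last inequality uses $z=(v+v^*)/2$ and $\kappa$-strong convexity with $\kappa\ge1$.

After $k$ epochs of $|A|$ steps, we thus have $\mathbb ED\le e^{-k/2}$. We compute $\Gamma$ after each epoch. By (8) and Markov's inequality, for $0<\eta\le1/2$ the expected number of epochs until $\Gamma\le\eta$ is $O(\log(N/\eta))$.

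$\mathrm{Fit}$ stops when $\Gamma\le\rho^2/2$. Since $\log(N/\rho)=O(q)$, this proves (a).

$\mathrm{Support}$ stops when
$$\sqrt{2\Gamma}<\min_{i\in A}\big|\,|g_i|-\lambda-\xi_i\big|,$$
and returns $\{i:|g_i|>\lambda+\xi_i\}$. By (8), $|g_i-g_i^*|\le\sqrt{2\Gamma}$, so (5) shows that the answer is $T(A)$. The stopping rule holds once $\sqrt{2\Gamma}<\gamma_A/2$. This proves (b).

**The margin.** Fix $i$, and let $d_i=\big||g_i^*|-\lambda-\xi_i\big|$. By (5), $|v_i^*|\le d_i/\kappa\le d_i$. Lemma 4.6 with $\mathcal M=\mathcal M_{A\setminus i}$ and $\mathcal M'=\mathcal M_A$ gives $\|r_{A\setminus i}-r_A\|\le|v_i^*|$. Hence
$$\big|\,|\langle x_i,r_{A\setminus i}\rangle|-\lambda-\xi_i\big|\le2d_i.$$
The vector $r_{A\setminus i}$ is independent of $\xi_i$, and $\xi_i$ has density at most $q/s$. So $\Pr[d_i\le t]\le4qt/s$. A union bound with $t=e^{-z}$ finishes the proof. □

## C Proof of the Single-Request Lower Bound

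*Proof of Theorem 5.2.* Take $n=2d+1$, and use coordinates that are orthonormal for $\langle\cdot,\cdot\rangle$. Let $\Phi(u)=\frac12\|u-y\|^2$ with $y=\frac12(1,0,\dots,0)$. Every column has the form $\frac12(1,z)$ with $z\in\mathbb R^{2d}$. There are two kinds:

- for each vector $a$ in the first input set, a column with $z=(a,\mathbf 1-a)/d$;
- for each $k\le2d$, an auxiliary column with $z=-e_k$.

All columns have norm at most $1$, and $\Phi(0)\le1$. For weights $w$, write $t=\sum_jw_j$, $\nu=\sum_j(-w_j)_+$ and $\zeta=\sum_jw_jz_j$. Since $\|w\|_1=t+2\nu$ and $\lambda=1/8$,
$$4F(w)=\tfrac38+\tfrac12\big(t-\tfrac12\big)^2+\nu+\tfrac12\|\zeta\|^2.\tag{10}$$
Given a vector $b$ from the second set, which we may assume is nonzero, delete the auxiliary columns $k\le d$ with $b_k=1$.

Suppose some $a$ is orthogonal to $b$. Then all $d$ auxiliary columns in the support of $(a,\mathbf 1-a)$ survive. Give each of them weight $1/(4d)$, and give the column of $a$ weight $1/4$. This vector has $\|w\|_1=1/2$ and $4F(w)=3/8$.

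Suppose instead that no $a$ is orthogonal to $b$. Define $p\in\mathbb R^{2d}$ by $p_k=2d-1$ on the deleted coordinates and $p_k=-1$ elsewhere. Every surviving column has $1\le p\cdot z\le2d$, and $\|p\|^2\le8d^3$. For any $w$, one of the following holds:
$$t\le\tfrac14,\qquad\nu\ge\tfrac1{16d},\qquad p\cdot\zeta\ge t-2d\nu\ge\tfrac18.$$
In each case, (10) gives $4F(w)\ge3/8+1/(1024d^3)$.

With $\epsilon=1/(8192d^3)$, evaluating $F$ at the published weights therefore decides whether $b$ has an orthogonal partner. This uses at most $d$ requests. Afterwards we undo their memory writes, in time proportional to the time spent.

Finally, split the first set into groups of size at most $m_0=\lceil M^{1/(2c)}\rceil$, and train one instance for each of the $\lceil M/m_0\rceil$ groups. Training costs $M^{3/2}\mathrm{poly}(d)$ in total. Testing every $b$ against every group takes expected time
$$M\cdot\lceil M/m_0\rceil\cdot m_0^{1-\gamma}\,\mathrm{poly}(d)=M^{2-\gamma/(2c)}\,\mathrm{poly}(d).$$
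Stopping the computation at a constant multiple of its expected time gives a bounded-error algorithm that contradicts the conjecture. □
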